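# A Complexity Trichotomy for Unfounded Sets of Disjunctive Hybrid MKNF Knowledge Bases over SHOI Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for hybrid MKNF knowledge bases prune their search by making unfounded atoms false. Killen and You showed that recognizing such atoms is coNP-hard, using ontologies that grow with the input. We determine the complexity for every fixed $\mathcal{SHOI}$ ontology, with ground disjunctive rules and a partial partition as input. The problem is in P, coNP-complete, or $\Pi_2^p$-complete, and the case can be computed from the ontology. When entailment is polynomial, the problem is in P if the minimal consistent sets of facts that entail an atom have bounded size, and it is coNP-complete otherwise. The trichotomy also holds for normal rules if the input may add certain binary ground clauses to the ontology. Without these clauses we do not classify normal rules, but we show that one fixed $\mathcal{EL}$ axiom makes the problem coNP-complete for them.

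## 1 Introduction

Hybrid MKNF knowledge bases, introduced by Motik and Rosati [18] within Lifschitz's logic of minimal knowledge and negation as failure [16], join nonmonotonic rules with a description logic ontology. A solver for them explores partial truth assignments. Much of its pruning comes from *unfounded atoms*, which are false in every model that extends the current assignment. Ji et al. [11] defined these atoms for normal rules, and Killen and You [12] did so for disjunctive rules.

Killen and You proved that recognizing an unfounded atom is coNP-hard even when entailment is polynomial. They gave one reduction for normal rules and another for disjunctive rules whose derivable atoms are jointly consistent. Both write a 3SAT instance into the ontology, and neither comes with an upper bound. They therefore do not tell us whether a given ontology permits efficient propagation.

In this work we answer that question for ground disjunctive rules over every ontology in $\mathcal{SHOI}$, also with regular role chains. Call an ontology *bounded* if, for some $k$, whenever a consistent set of facts entails an atom, at most $k$ of the facts already do. Our results are as follows.

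First, for each such ontology the problem is in P, coNP-complete, or $\Pi_2^p$-complete, according to decidable criteria (Theorem 5.1). Second, under the hypothesis of polynomial entailment used in [12], the problem is in P for every bounded ontology and coNP-complete for every unbounded one (Corollary 5.2). The hardness needs only the empty partition and jointly consistent atoms. Third, the trichotomy carries over to normal rules when the input may add binary ground clauses that express exclusive choices (Theorem 5.3). Finally, for normal rules the single axiom $\exists r.A\sqcap\exists s.A\sqsubseteq A$ gives coNP-completeness without such clauses (Proposition 5.3).

Section 2 fixes notation. Section 3 characterizes unfounded atoms by derivations, and Section 4 associates finite structures with an ontology. Section 5 proves the classification and Section 6 applies it to solvers. Sections 7 and 8 discuss related work and conclude.

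## 2 Preliminaries

A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$, read as a finite first-order theory, and a finite set $\mathcal P$ of ground, equality-free rules
$$\mathbf Ka_1,\dots,\mathbf Ka_k\leftarrow \mathbf Ka_{k+1},\dots,\mathbf Ka_m,\mathbf{not}\,a_{m+1},\dots,\mathbf{not}\,a_n .$$
We write $head(r)$, $body^+(r)$ and $body^-(r)$ for the three sets of atoms of a rule $r$, omitting the modal operators. The set of all atoms of $\mathcal P$ is $\mathsf{KA}(\mathcal K)$. A rule is *normal* if $k=1$.

A set $S$ of atoms is *consistent* if $\mathcal O\cup S$ is, and it *entails* $a$ if $\mathcal O\cup S\models a$. We speak of *polynomial entailment* when both tests take polynomial time. Entailment is classical and names need not be unique, as in [18], where equality is a congruence. An atom whose predicate does not occur in $\mathcal O$ is *inert*. Inert atoms affect neither consistency nor the entailment of other atoms, and a consistent set entails an inert atom only by containing it.

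A *partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{KA}(\mathcal K)$. It is *dependable* if $T$ is consistent and entails no member of $F$.

We regard a finite relational structure as a set of facts over its elements, and write $J\to C$ if there is a homomorphism from $J$ to $C$. Nullary facts are allowed. They are checked separately and do not affect the two results quoted below. A *core* is a structure whose endomorphisms are all automorphisms. Every finite structure is homomorphically equivalent to a core contained in it. If $J\supseteq C$, a *retraction* is a homomorphism $J\to C$ that is the identity on $C$.

A *critical obstruction* for $C$ is a structure that does not map to $C$ although all its proper substructures do. In measuring distance, two elements of a common fact are neighbours.

**Proposition 2.1** (Larose, Loten and Tardif [14, Lemma 2.4]). *If the critical obstructions for a finite structure have bounded diameter, then they have bounded size.*

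A nonempty relation on $C$ is *definable* if there is a finite *gadget* $G\supseteq C$ with distinguished elements $x_1,\dots,x_k$ such that the relation consists of the tuples $(h(x_1),\dots,h(x_k))$ for the retractions $h:G\to C$. This is primitive positive definability with parameters. It is decidable, and it is equivalent to invariance under the idempotent polymorphisms of $C$ [9].

**Definition 2.1.** A core $C$ is *hard* if there are a definable set $D\subseteq C$ and a surjection $\beta:D\to\{0,1\}$ with the following property. For every clause on two to four distinct variables, the set of tuples over $D$ whose $\beta$-image satisfies the clause is definable.

**Proposition 2.2** (Bulatov [5], Zhuk [21]). *If a core $C$ is not hard, then $J\to C$ is decidable in time polynomial in $J$.*

This is the CSP dichotomy theorem in the form conjectured in [6]. That form gives tractability unless the algebra of idempotent polymorphisms has a subalgebra $D$ with a quotient map $\beta$ onto a two-element algebra of projections. In the exceptional case $D$ and the $\beta$-preimages of all Boolean relations are invariant, so $C$ is hard.

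## 3 Unfounded Sets

A *head-cut* is a set $R$ of pairs $(r,h)$ with $r\in\mathcal P$ and $h\in head(r)$ in which no rule occurs twice. Its set of second components is $head(R)$.

**Definition 3.1** ([12]). Given $(T,F)$, a head-cut $R$ *derives $a$ from* $Y\subseteq\mathsf{KA}(\mathcal K)$ if

1. $T\cup head(R)$ entails $a$,
2. $T\cup head(R)$ is consistent and entails no member of $F$, and
3. every $(r,h)\in R$ has $body^+(r)\subseteq Y\setminus F$, $body^-(r)\cap T=\emptyset$ and $head(r)\cap T=\emptyset$.

A set $X\subseteq \mathsf{KA}(\mathcal K)$ is *unfounded* if no head-cut derives a member of $X$ from $\mathsf{KA}(\mathcal K)\setminus X$. The union of all unfounded sets is $U_{\mathcal K}(T,F)$. Its members are *unfounded*, and the other atoms are *founded*.

The displayed definition in [12] omits $T$ from condition 1. We include it, as the proofs in [12] and the definition in [11] do.

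For a fixed ontology, $\mathrm{UNF}(\mathcal O)$ is the following problem: given $\mathcal P$, a dependable partition $(T,F)$ and an atom $a$, decide whether $a\in U_{\mathcal K}(T,F)$. Our upper bounds do not need the promise of dependability, and our reductions keep it.

Let $\Delta(Y)$ be the set of atoms of $\mathsf{KA}(\mathcal K)$ that some head-cut derives from $Y$.

**Lemma 3.1** (Derivations). *The founded atoms form the least fixed point of $\Delta$. Thus $a$ is founded if and only if there are distinct atoms $a_1,\dots,a_m=a$ and head-cuts $R_1,\dots,R_m$ such that $R_i$ derives $a_i$ from $\{a_1,\dots,a_{i-1}\}$.*

*Proof.* The operator $\Delta$ is monotone. A set is unfounded exactly when its complement $Y$ satisfies $\Delta(Y)\subseteq Y$. The least such $Y$ is the least fixed point, which can be reached by adding one atom at a time. ∎

**Definition 3.2.** A *support* of an atom is a finite consistent set of atoms that entails it. For $k\ge1$, an ontology is *$k$-bounded* if every support of every atom contains a support of that atom of size at most $k$. It is *bounded* if it is $k$-bounded for some $k$.

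**Example 1.** The ontology $\{\neg(a\wedge b)\}$ is 1-bounded, because a consistent set entails only its own members. The ontology $\{\exists r.A\sqsubseteq A\}$ is unbounded, because an $r$-path of any length from $c$ to an instance of $A$ is a minimal support of $A(c)$.

**Proposition 3.1.**

*(a) Over any class of knowledge bases with polynomial entailment, recognizing unfounded atoms is in coNP.*

*(b) If $\mathcal O$ is $k$-bounded, head-cuts with at most $k$ pairs suffice to compute $\Delta$. If, in addition, $\mathcal O$ is fixed and consistency is polynomial, then $U_{\mathcal K}(T,F)$ is computable in polynomial time.*

*Proof.* For (a), guess the derivation of Lemma 3.1 and check it.

For (b), let $R$ derive $a$ from $Y$. Then $T\cup head(R)$ contains a support $S$ of $a$ with $|S|\le k$. Keep one pair of $R$ for each atom of $S\setminus T$. The smaller head-cut satisfies condition 1, and it inherits conditions 2 and 3. There are polynomially many head-cuts of this size.

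It remains to test entailment. A consistent set entails an atom exactly when a subset of size at most $k$ does. Up to renaming constants outside $\mathcal O$, there are finitely many such entailments among non-inert atoms, so they can be stored in a table. ∎

## 4 Templates of an Ontology

Throughout this section $q$ is a non-inert atom or $\bot$. Entailing $\bot$ means being inconsistent. A constant is *named* if it occurs in $\mathcal O$ or $q$. Up to renaming constants outside $\mathcal O$ there are finitely many choices of $q$, and we keep one representative of each.

**Definition 4.1.** An ontology $\mathcal O$ *admits filtration* if there is a number $N$ such that, for each $q$, every model of $\mathcal O\cup\{\neg q\}$ has a homomorphism to a model of $\mathcal O\cup\{\neg q\}$ with at most $N$ elements. The homomorphism must preserve the predicates of $\mathcal O$ and the named constants.

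A $\mathcal{SHOI}$ ontology has assertions and inclusions between concepts built from concept names, nominals, Boolean connectives, and $\exists$ and $\forall$ over roles and inverse roles. It also has role inclusions and transitivity axioms. We allow more general role inclusions $S_1\circ\dots\circ S_n\sqsubseteq R$, with $n\geq 1$, provided they are regular in the sense of $\mathcal{SROIQ}$ [10].

Close the role inclusions under inversion. Let $L_R$ be the set of words obtained from $R$ by repeatedly replacing the right side of an inclusion with its left side. Under the stated restriction each $L_R$ is regular, and an automaton for it is computable [10]. The next lemma is the usual filtration argument of modal logic.

**Lemma 4.1.** *Every $\mathcal{SHOI}$ ontology, possibly with regular role chains, admits filtration with a computable $N$.*

*Proof.* Using nominals, write the assertions and $\neg q$ as concept inclusions. For example, $\neg r(a,b)$ becomes $\{a\}\sqsubseteq\forall r.\neg\{b\}$. Put each concept inclusion in the form $\top\sqsubseteq E$ with $E$ in negation normal form. Let $\mathcal E$ be the set of their subconcepts, including the concept names and nominals that occur. Let $\mathcal L$ be the finite set of left quotients of the languages $L_R$.

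In a model $I$, say that an element satisfies $\forall L.E$ if every path from it with label in $L$ ends in $E^I$. Identify elements that agree on all $E$ and all $\forall L.E$ with $E\in\mathcal E$ and $L\in\mathcal L$. There are at most $2^{|\mathcal E|(|\mathcal L|+1)}$ classes.

Define $B$ on the classes. Interpret constants and concept names by their images. Put an $R$-edge wherever there is a path of images of edges of $I$ with label in $L_R$. Then $B$ satisfies the role inclusions, and the quotient map is a homomorphism.

We show by induction on $E\in\mathcal E$ that $d\in E^I$ implies $[d]\in E^B$. Concept names, nominals and their negations are preserved by the choice of classes. Conjunction, disjunction and $\exists$ are immediate.

If $d\in(\forall R.E)^I$, then $d$ satisfies $\forall L_R.E$, since $I$ satisfies the role inclusions. Whenever an element satisfies $\forall L.E$, its $S$-successors satisfy $\forall L'.E$ for $L'=\{w\mid Sw\in L\}$. These properties depend only on the class, so they propagate along images of edges. A path from $[d]$ with label in $L_R$ therefore ends in a class contained in $E^I$, and the induction hypothesis applies. Hence $B\models\mathcal O\cup\{\neg q\}$. ∎

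From now on $\mathcal O$ admits filtration. Fix $q$. A *pattern* is an atom over a predicate of $\mathcal O$ in which each argument is a named constant or a blank. We treat it as a relation symbol with one argument per blank. A set of non-inert atoms is then a structure whose elements are the unnamed constants. Conversely, a structure is a set of atoms once we take its elements as fresh constants. An interpretation also gives a structure, by filling the blanks with domain elements.

Let $\mathcal B_q$ be the finite set of structures given by the models of $\mathcal O\cup\{\neg q\}$ with at most $N$ elements. Let $\mathcal W_q$ be defined likewise from the models of $\mathcal O$, with every interpretation of the named constants. A homomorphism from $S$ into such a structure is a way of interpreting the unnamed constants that makes $S$ true. Filtration therefore gives
$$
\begin{aligned}
S\text{ does not entail }q&\iff S\to B\text{ for some }B\in\mathcal B_q,\\
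S\text{ is consistent}&\iff S\to W\text{ for some }W\in\mathcal W_q.
\end{aligned}\tag{1}
$$

A derivation must be consistent, so we study entailment in the presence of a witness to consistency. A *context* is a pair $(q,W)$ with $q\ne\bot$ and $W\in\mathcal W_q$. We add one further context $(\bot,W)$, in which $W$ is the one-element structure with all possible facts.

For a context, introduce a relation symbol $R_{\bar w}$ for each fact $R(\bar w)$ of $W$. A structure $J$ over these symbols is *sorted* if its elements can be given *sorts* in $W$ so that, in every fact $R_{\bar w}(\bar x)$, the tuple $\bar x$ has sorts $\bar w$. Let $J^\flat$ be the result of erasing the subscripts. The sorts form a homomorphism $J^\flat\to W$. Conversely, any homomorphism $S\to W$ turns $S$ into a sorted structure.

Write $B\otimes W$ for the product $B\times W$, sorted by its second projection. For sorted $J$ we have
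$$J\to B\otimes W\iff J^\flat\to B.\tag{2}$$
For one direction, project to $B$. For the other, pair the homomorphism with the sorts.

**Definition 4.2.** Among the structures $B\otimes W$ with $B\in\mathcal B_q$, take those that are maximal under $\to$. Their cores are the *cores of the context* $(q,W)$. They are *entailment cores* if $q\ne\bot$ and *consistency cores* if $q=\bot$.

An ontology has finitely many such cores, and all of them are sorted.

**Lemma 4.2.** *Let $J$ be sorted for a context $(q,W)$.*

*(a) If $q\ne\bot$, then $J^\flat$ is consistent.*

*(b) $J^\flat$ entails $q$ if and only if $J$ maps to no core of the context.*

*(c) If $J$ contains a core $C$ of the context, then $J^\flat$ entails $q$ if and only if $J$ does not retract onto $C$.*

*Proof.* Parts (a) and (b) follow from (1) and (2). For (c), suppose $J\to C'$ for a core $C'$ of the context. Then $C\to C'$, so $C'\to C$ by maximality, and we obtain $J\to C$. This homomorphism restricts to an automorphism of $C$. Composing with the inverse of that automorphism gives a retraction. The converse follows from (b). ∎

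Distinct facts of a sorted structure give distinct atoms, so below we omit $\flat$ when we use facts in rules.

## 5 Computing Unfounded Sets

We first show that every unbounded ontology gives coNP-hardness. We then identify what raises the complexity to the second level.

Let $C$ be a core and let $H$ be the set of homomorphisms $C^2\to C$. It contains the projections $\pi_1$ and $\pi_2$. The *link* $\Lambda$ consists of a left and a right copy of $C^2$ together with all *mixed facts*. A mixed fact is obtained from a fact of $C^2$ by taking each argument from one of the two copies, using both copies at least once.

Say that $f,g\in H$ are *joined* if applying $f$ on the left and $g$ on the right is a homomorphism $\Lambda\to C$. The core is *linked* if a sequence of joined maps leads from $\pi_1$ to $\pi_2$. This notion, and the mixing argument in the next proof, come from [14].

**Lemma 5.1.** *If every entailment core is linked, then $\mathcal O$ is bounded.*

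*Proof.* Let $\pi_1=f_0,\dots,f_n=\pi_2$, with $n\ge1$, be joined maps for a core $C$. Let $J$ be a critical obstruction for $C$. Suppose it has facts $e_1,e_2$ such that every element of $e_1$ is at distance at least $n$ from every element of $e_2$. Choose homomorphisms $h_i:J\setminus\{e_i\}\to C$. Let $\delta(x)$ be the minimum of $n$ and the distance from $x$ to $e_2$, and put
$$h(x)=f_{\delta(x)}(h_1(x),h_2(x)).$$
This map equals $h_1$ on $e_2$ and $h_2$ on $e_1$, so it preserves both facts. Any other fact is sent by $(h_1,h_2)$ to a fact of $C^2$, and $\delta$ takes at most two consecutive values on it. Hence $h$ preserves it too, and $J\to C$, a contradiction. By Proposition 2.1, the critical obstructions for $C$ have bounded size.

Now let $S$ be a support of a non-inert atom $q$. Discard its inert atoms and sort it by a homomorphism to some $W\in\mathcal W_q$. By Lemma 4.2(b), it contains a critical obstruction for each core of $(q,W)$. The union of these obstructions is a support of $q$ of bounded size. ∎

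Call an instance of $\mathrm{UNF}(\mathcal O)$ with query atom $q$ *plain* if $(T,F)=(\emptyset,\emptyset)$, the set $\mathsf{KA}(\mathcal K)$ is consistent, and all rules have the forms
$$\mathbf Ke\leftarrow,\qquad \mathbf Ke,\mathbf Ke'\leftarrow,\qquad \mathbf Kq\leftarrow\mathbf Kq .$$
The last rule only puts $q$ into $\mathsf{KA}(\mathcal K)$. By Lemma 3.1, in a plain instance $q$ is founded exactly when $head(R)$ entails $q$ for some head-cut $R$ of the rules with empty bodies.

The difficulty in the next reduction is that a link has many facts, while a disjunctive rule can only make one fact exclude one other. We isolate a single mixed fact and repeat it often enough for a counting argument to apply.

**Proposition 5.1.** *If some entailment core is not linked, then $\mathcal O$ is unbounded and $\mathrm{UNF}(\mathcal O)$ is coNP-hard on plain instances.*

*Proof.* Let $C$ be such a core, with context $(q,W)$. We (1) build wires from links, (2) encode a formula by wires, and (3) prove the encoding correct.

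(1) List the mixed facts as $\mu_1,\dots,\mu_t$. Let $\Lambda_j$ consist of the two copies of $C^2$ and $\mu_1,\dots,\mu_j$. For $f,g\in H$, write $f\leadsto_j g$ if $f$ on the left and $g$ on the right give a homomorphism $\Lambda_j\to C$.

Each $\leadsto_j$ is reflexive, $\leadsto_0$ relates all pairs, and no $\leadsto_t$-walk leads from $\pi_1$ to $\pi_2$. Fix the least $j$ for which there is no such $\leadsto_j$-walk. Then $j\ge1$, and for some $d\ge1$ there is a walk
$$\pi_1=f_0\leadsto_{j-1}f_1\leadsto_{j-1}\dots\leadsto_{j-1}f_d=\pi_2 .$$

A *wire of length $\ell$* is a sequence of $\ell+3$ copies of $C^2$, called *layers*, in which each two consecutive layers form a copy of $\Lambda_j$. The copies of $\mu_j$ in the $\ell$ links other than the first and last are its *switches*. Wires have three properties.

* (W1) A homomorphism from a wire to $C$ gives a $\leadsto_j$-walk from its restriction to the first layer to its restriction to the last.
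* (W2) Applying the same $f\in H$ on every layer gives a homomorphism.
* (W3) If at least $d$ switches are deleted, some homomorphism is $\pi_1$ on the first layer and $\pi_2$ on the last.

The first two follow from the definition and reflexivity. For (W3), start with $f_0$. Advance to the next $f_i$ at each of the first $d$ links whose switch is missing, since these links are copies of $\Lambda_{j-1}$. Keep the current map at every other link.

(2) Let $\varphi$ be a 3CNF formula with $m\ge1$ clauses. Take layers $G_0,\dots,G_m$. For each literal occurrence $o$ in clause $i$, add a wire from $G_{i-1}$ to $G_i$ with fresh inner layers. Give it $2d$ switches for each occurrence $o'$ of the complementary literal. Match the switches that $o$ has for $o'$ one to one with those that $o'$ has for $o$.

Add a copy of $C$. Identify each element $(c,c')$ of $G_0$ with $c$, and each element $(c,c')$ of $G_m$ with $c'$. Call the result $J$. A retraction onto $C$ is now a homomorphism that is $\pi_1$ on $G_0$ and $\pi_2$ on $G_m$. Switches lie between inner layers, so they remain distinct from each other and from all other facts.

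If $(c,c')$ occurs in a fact of $C^2$, then $c$ and $c'$ have the same sort. Giving that sort to all copies of $(c,c')$ shows that $J$ is sorted.

Let $\mathcal P$ contain $\mathbf Ks,\mathbf Ks'\leftarrow$ for each matched pair of switches, $\mathbf Ke\leftarrow$ for each other fact of $J$, and $\mathbf Kq\leftarrow\mathbf Kq$. Since $C$ and $d$ are fixed, this takes polynomial time. By (W1) and the choice of $j$, the structure $J$ does not retract onto $C$. By Lemma 4.2 it is consistent and entails $q$, so the instance is plain.

(3) Suppose $\varphi$ is satisfiable. Choose a true literal occurrence in each clause. No two of them are complementary, so one head-cut can select all switches of their wires and all non-switch facts. A retraction of the selected facts would give a $\leadsto_j$-walk from $\pi_1$ to $\pi_2$ through $G_0,\dots,G_m$. There is no such walk, so $q$ is founded by Lemma 4.2(c).

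Suppose $\varphi$ is unsatisfiable, and consider any head-cut of the rules with empty bodies. Call a wire *broken* if at least $d$ of its switches are not selected. For two complementary occurrences, at least $2d$ of their $4d$ matched switches are not selected. Hence one of their two wires is broken.

If every clause had an unbroken wire, the literals of these wires would be compatible and would satisfy $\varphi$. So all wires of some clause $i$ are broken. Use $\pi_1$ up to $G_{i-1}$, use $\pi_2$ from $G_i$ onwards, and apply (W3) in between. With (W2), this retracts $J$ without its unselected switches onto $C$. The head-cut therefore does not entail $q$, and $q$ is unfounded.

Finally, take one wire of length $\ell$ and identify its ends with $C$ as above. It is a support of $q$ by (W1). By (W3), every support of $q$ inside it has more than $\ell-d$ switches. Thus $\mathcal O$ is unbounded. ∎

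Together, Lemma 5.1 and Proposition 5.1 show that $\mathcal O$ is bounded exactly when all its entailment cores are linked.

We turn to hard cores. Here too we need control through single facts.

**Lemma 5.2** (Switching a hard core). *Let $C$ be a hard core of a context. Let $\psi$ be a CNF formula whose clauses have two to four distinct variables. In polynomial time one can construct a structure $J\supseteq C$ and distinct facts $s_x$, one for each variable $x$, with the following properties. The union of $J$ and all the $s_x$ is sorted. For every set $Z$ of variables,*
$$J\cup\{s_x\mid x\in Z\}\text{ retracts onto }C\iff\psi\wedge\textstyle\bigwedge Z\text{ is satisfiable}.$$

*Proof.* Take $D$, $\beta$ and the gadgets of Definition 2.1. In these gadgets each distinguished element can take at least two values, and any two can take different values. The distinguished elements are therefore distinct and lie outside $C$.

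Choose $c\in D$ with $\beta(c)=1$, and let $x$ be the distinguished element of the gadget for $D$. For each fact of $C$ that contains $c$, form a *twin fact* by replacing every occurrence of $c$ with $x$. Suppose a retraction $h$ preserves all twin facts. Then moving $c$ to $h(x)$ and fixing everything else is an endomorphism of $C$. It is injective because $C$ is a core, so $h(x)=c$.

Add the twin facts to the gadget for $D$ one at a time. The value $c$ remains possible for $x$ throughout. Values in $\beta^{-1}(0)$ are possible at the start and impossible at the end. Let $G$ be the last structure that allows such a value, and let $s$ be the next twin fact. Then $G$ allows both Boolean values for $\beta(h(x))$, whereas $G\cup\{s\}$ allows exactly the value 1.

Form $J$ from a copy of $G$ for each variable and a clause gadget for each clause. These share $C$ and the elements representing variables, and are otherwise disjoint. Let $s_x$ be the copy of $s$ at $x$.

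A retraction of $J\cup\{s_x\mid x\in Z\}$ gives, through $\beta$, an assignment satisfying $\psi\wedge\bigwedge Z$. Conversely, given such an assignment, retract each copy of $G$, together with $s_x$ if $x\in Z$, so that $x$ gets the required Boolean value. Each clause gadget accepts every tuple over $D$ with a satisfying $\beta$-image, so this extends to a retraction of the whole structure.

It remains to check the sorts. In the gadget for $x\vee y$, the element $x$ occurs in some fact. Otherwise a retraction representing $(1,0)$ could be changed into one representing $(0,0)$. Every member of $D$ is a possible value of $x$, so that fact forces all members of $D$ to have the same sort. Sort each clause gadget and each copy of $G\cup\{s\}$ through one of its retractions. These sortings agree on $C$ and on the variables, so the union is sorted. ∎

**Proposition 5.2.**

*(a) If some entailment core is hard, then $\mathcal O$ is unbounded and $\mathrm{UNF}(\mathcal O)$ is $\Pi_2^p$-hard on plain instances.*

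*(b) If some consistency core is hard, then $\mathrm{UNF}(\mathcal O)$ is coNP-hard, even for normal rules.*

*Proof.* We use 3CNF formulas with three distinct variables per clause.

(a) Let the core have context $(q,W)$. Deciding $\forall x_1\dots x_n\exists\bar y\,\varphi$ for such formulas $\varphi$, with $n\geq 1$, is $\Pi_2^p$-complete [20]. Apply Lemma 5.2 to
$$\psi=\varphi\wedge\bigwedge_{i=1}^n(\neg z_i\vee x_i)\wedge(\neg z_i'\vee\neg x_i),$$
where the $z_i,z_i'$ are fresh. Take the rules $\mathbf Ke\leftarrow$ for $e\in J$, the rules $\mathbf Ks_{z_i},\mathbf Ks_{z_i'}\leftarrow$, and $\mathbf Kq\leftarrow\mathbf Kq$. All these facts together are consistent. They entail $q$, since $\psi\wedge z_1\wedge z_1'$ is unsatisfiable. So the instance is plain.

Entailment is monotone, so only maximal head-cuts of the rules with empty bodies matter. These correspond to assignments to $x_1,\dots,x_n$. By Lemmas 4.2(c) and 5.2, such a head-cut entails $q$ exactly when its assignment has no extension satisfying $\varphi$. Hence $q$ is unfounded exactly when the quantified formula is true.

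For unboundedness, apply Lemma 5.2 to
$$(\neg z_1\vee y_1)\wedge\bigwedge_{1<i<n}(\neg y_{i-1}\vee\neg z_i\vee y_i)\wedge(\neg y_{n-1}\vee\neg z_n).$$
This formula allows any proper subset of $z_1,\dots,z_n$ to be true, but not all of them. So $J\cup\{s_{z_1},\dots,s_{z_n}\}$ is a support of $q$, and every support of $q$ inside it contains all $n$ added facts.

(b) Given $\varphi$, add the same fresh literal $\neg z$ to every clause, and apply Lemma 5.2 to the resulting satisfiable formula. By Lemma 4.2(c), $J$ is consistent, and $J\cup\{s_z\}$ is consistent exactly when $\varphi$ is satisfiable.

Take $(T,F)=(J,\emptyset)$, which is dependable, and the rules $\mathbf Ke\leftarrow$ for $e\in J\cup\{s_z\}$. Then $s_z$ is founded exactly when $J\cup\{s_z\}$ is consistent. ∎

We can now state the classification.

**Theorem 5.1** (Trichotomy). *Let $\mathcal O$ be a fixed ontology that admits filtration, such as any $\mathcal{SHOI}$ ontology with or without regular role chains. Exactly one of the following cases applies.*

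1. *$\mathcal O$ is bounded and no consistency core is hard. Then $\mathrm{UNF}(\mathcal O)$ is in P.*
2. *No entailment core is hard, and $\mathcal O$ is unbounded or some consistency core is hard. Then $\mathrm{UNF}(\mathcal O)$ is coNP-complete.*
3. *Some entailment core is hard. Then $\mathrm{UNF}(\mathcal O)$ is $\Pi_2^p$-complete.*

*For $\mathcal{SHOI}$ with regular role chains, the case is computable from $\mathcal O$.*

*Proof.* The cases are exhaustive. They are disjoint because a hard entailment core implies unboundedness. The lower bounds follow from Lemma 5.1 and Propositions 5.1 and 5.2.

In case 1, consistency is polynomial by Lemma 4.2(b) and Proposition 2.2. Proposition 3.1(b) then applies.

In case 3, consistency and non-entailment are in NP by (1). We can guess the derivation of Lemma 3.1 and check it with an NP oracle. So foundedness is in $\Sigma_2^p$.

In case 2, we show that foundedness is in NP, even though entailment may be intractable. Guess a derivation and put $S_i=T\cup head(R_i)$. Condition 3 of Definition 3.1 is checked directly, and inert atoms are handled by membership.

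For condition 2, guess a homomorphism from $S_i$ to a member of $\mathcal B_\bot$, and one to a member of $\mathcal B_b$ for each non-inert $b\in F$. For condition 1 with non-inert $a_i$, guess a homomorphism from $S_i$ to some $W\in\mathcal W_{a_i}$. One exists whenever $S_i$ is consistent, and it sorts $S_i$. By Lemma 4.2(b), it remains to check that the sorted structure maps to no core of $(a_i,W)$. None of these finitely many cores is hard, so the check is polynomial by Proposition 2.2.

Finally, Lemma 4.1 gives $N$, from which all cores can be computed. Hardness is a finite set of definability tests. Boundedness is equivalent to all entailment cores being linked, which is reachability in the finite sets $H$. ∎

Under the hypothesis used by Killen and You, the criterion mentions only supports.

**Corollary 5.2.** *Let $\mathcal O$ admit filtration and have polynomial entailment. If $\mathcal O$ is bounded, then $\mathrm{UNF}(\mathcal O)$ is in P. Otherwise it is coNP-complete, already on plain instances.*

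*Proof.* Combine Proposition 3.1, Lemma 5.1 and Proposition 5.1. ∎

**Example 2.** By Corollary 5.2, the axiom $\exists r.A\sqsubseteq A$ alone gives a coNP-complete problem.

Next consider the axioms
$$\top\sqsubseteq C_1\sqcup C_2\sqcup C_3,\qquad C_i\sqcap\exists r.C_i\sqsubseteq A\quad(i=1,2,3),\qquad\exists s.A\sqsubseteq A.$$
Encode a graph by $r$-edges and add an $s$-edge from $a$ to every vertex. Then $A(a)$ is entailed exactly when the graph is not 3-colourable. The one-element structure with all facts is a model, so it sorts every set of atoms. If no entailment core were hard, entailment would therefore be polynomial. Unless P = NP, this ontology falls under case 3.

We now consider normal rules. As in [12], we first let the ontology contain ground clauses that depend on the input. An *exclusion module* is a set $\mathcal X$ of clauses $p\supset e$ and $\neg p\vee\neg p'$. Here $p$ and $p'$ come from a reserved supply of propositional atoms that do not occur in $\mathcal O$, and $e$ is an unreserved ground atom.

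**Theorem 5.3.** *Let $\mathcal O$ be fixed and admit filtration. Consider unfounded atoms of normal knowledge bases $(\mathcal O\cup\mathcal X,\mathcal P)$, where the exclusion module $\mathcal X$ is part of the input. This problem is in P, coNP-complete, or $\Pi_2^p$-complete in cases 1, 2 and 3 of Theorem 5.1, respectively.*

*Proof.* For a set $S$ of atoms, obtain $S'$ by replacing each reserved $p\in S$ with all $e$ such that $p\supset e$ belongs to $\mathcal X$. Reserved atoms outside $S$ can always be made false. Hence $\mathcal O\cup\mathcal X\cup S$ is consistent exactly when $S$ violates no clause $\neg p\vee\neg p'$ and $\mathcal O\cup S'$ is consistent.

When it is consistent, it entails the reserved atoms in $S$ and the unreserved atoms entailed by $\mathcal O\cup S'$, and no others. Also, any $k$ atoms of $S'$ come from at most $k$ atoms of $S$. All three upper-bound arguments therefore apply with the tests performed on $S'$.

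For the lower bounds, Proposition 5.2(b) already uses normal rules. In a plain instance, replace each rule $\mathbf Ke,\mathbf Ke'\leftarrow$ with
$$\mathbf Kp\leftarrow\mathbf{not}\,p',\qquad\mathbf Kp'\leftarrow\mathbf{not}\,p$$
for fresh $p,p'$. Add $p\supset e$, $p'\supset e'$ and $\neg p\vee\neg p'$ to $\mathcal X$. The consistent head-cuts now make exactly the choices that the old head-cuts made, so the answer is unchanged. ∎

Normal rules can also be hard with no module and no inconsistency, because the false atoms can enforce the exclusions.

**Proposition 5.3.** *For $\mathcal O=\{\exists r.A\sqcap\exists s.A\sqsubseteq A\}$, the restriction of $\mathrm{UNF}(\mathcal O)$ to normal rules is coNP-complete.*

*Proof.* Entailment is polynomial by forward chaining, so membership follows from Proposition 3.1(a).

Let $\varphi$ be a 3CNF formula with $m\geq1$ clauses. Use a constant for each literal, a constant $z_x$ for each variable $x$, and constants $c_0,\dots,c_m$. Put
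$$T=\{r(z_x,x),\,s(z_x,\bar x)\mid x\text{ a variable}\},\qquad F=\{A(z_x)\mid x\text{ a variable}\}.$$
This partition is dependable. Take the following rules:

* $\mathbf KA(\ell)\leftarrow\mathbf{not}\,A(\bar\ell)$ for each literal $\ell$;
* $\mathbf KA(c_0)\leftarrow$, and $\mathbf Kr(c_i,c_{i-1})\leftarrow$ for $1\le i\le m$;
* $\mathbf Ks(c_i,\ell)\leftarrow$ for each literal $\ell$ of clause $i$;
* $\mathbf Ke\leftarrow\mathbf Ke$ for each $e\in T\cup F\cup\{A(c_m)\}$.

Rules of the last kind cannot be used before $A(c_m)$ is derived. A head-cut of the other rules satisfies condition 2 exactly when it selects no pair $A(x),A(\bar x)$. We may assume it selects all rules with empty bodies. It then entails $A(c_m)$ exactly when every clause has a selected literal. So $A(c_m)$ is founded exactly when $\varphi$ is satisfiable. ∎

This construction also shows that Proposition 4.2 of [12] needs a further hypothesis when $F\ne\emptyset$. That proposition says that the polynomial approximation of [12] is exact for normal rules whenever the atoms it derives are consistent. Here every set of atoms is consistent, yet the approximation derives $A(c_m)$ even for unsatisfiable $\varphi$, because it tests each rule head against $F$ separately.

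The module cannot be dropped from Theorem 5.3 unless P = NP, as the following example shows.

**Example 3.** For $\mathcal O=\{\exists r.A\sqsubseteq A\}$ and normal rules, $\Delta(Y)$ is computable in polynomial time. Call a constant $c$ *blocked* if $T\cup\{A(c)\}$ entails a member of $F$. Collect the heads of the rules that satisfy condition 3. Remove the members of $F$ and the atoms $A(c)$ and $r(c,c')$ with $c$ blocked, and call the remainder $E$.

The set $T\cup E$ entails no member of $F$. Indeed, on a path entailing some $A(z)\in F$, the first atom outside $T$ would have a blocked first argument. Conversely, a path used by a head-cut satisfying condition 2 has no blocked constant, so it lies in $T\cup E$. Thus $A(c)$ is derived exactly when $T\cup E$ entails it. Every other atom needs at most one rule.

## 6 Propagation in a DPLL-Based Solver

The solver of [12] adds an approximation of $U_{\mathcal K}(T,F)$ to $F$ after each decision. In case 1 of Theorem 5.1 it can use the exact set in polynomial time, by iterating $\Delta$ with head-cuts of bounded size. This remains true when different rule heads are jointly inconsistent, a situation that [12] leaves for future work.

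**Example 4.** Take $\mathcal O=\{\neg(a\wedge b)\}$ and the rules $\mathbf Ka\leftarrow\mathbf{not}\,b$, $\mathbf Kb\leftarrow\mathbf{not}\,a$ and $\mathbf Kc\leftarrow\mathbf Kc$. Killen and You observe that the approximation misses the unfounded atom $c$ at $(\emptyset,\emptyset)$. The ontology is 1-bounded. Head-cuts with one pair derive $a$ and $b$ and nothing else, so Proposition 3.1(b) finds $c$.

For unbounded ontologies, even a very weak guarantee is unattainable.

**Corollary 6.1.** *Let $\mathcal O$ be unbounded and admit filtration, and let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm for disjunctive knowledge bases over $\mathcal O$ both always returns a subset of $U_{\mathcal K}(\emptyset,\emptyset)$ and returns a nonempty set whenever at most $n^\varepsilon$ of the $n$ atoms are founded.*

*Proof.* In the instance of Proposition 5.1, every atom other than $q$ is founded. Suppose it has $n_0$ atoms. Add $n_0^{\lceil1/\varepsilon\rceil}$ fresh inert atoms $u$, each with the rule $\mathbf Ku\leftarrow\mathbf Kq$. If $\varphi$ is satisfiable, no atom is unfounded. Otherwise at most $n_0\le n^\varepsilon$ atoms are founded. The algorithm would distinguish these cases. ∎

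## 7 Related Work

The closest work is that of Killen and You [12], whose Propositions 4.1 and 4.3 are the two coNP lower bounds described in the introduction. Proposition 3.1(a) supplies the matching upper bound. Proposition 5.3 obtains their bound for normal rules with one fixed axiom, and Corollary 5.2 obtains their bound for disjunctive rules with every unbounded $\mathcal{SHOI}$ ontology that has polynomial entailment. Among later papers, Kinahan et al. [13] develop completion and loop formulas for conflict-driven solving. Sheela et al. [19] add classical negation and state their bounds in terms of an assumed cost of computing unfounded sets. We know of no earlier classification of this cost by ontology.

Classifying individual ontologies through constraint satisfaction is due to Lutz and Wolter [17] and Bienvenu et al. [4]. Equation (1) and the passage to maximal templates follow their approach. Their results concern entailment from a given set of facts, which does not determine the complexity here. For example, the empty ontology and $\{\exists r.A\sqsubseteq A\}$ both have polynomial entailment but fall under different cases.

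Links are due to Larose, Loten and Tardif [14]. Larose and Tesson [15] proved that a finite-template CSP is first-order definable or L-hard, and Dorochko and Wrona [7] recently extended this to certain infinite templates. Our network follows the reduction of Gabow, Maheshwari and Osterweil [8] for paths that avoid forbidden pairs. What we add is the use of sorts to control consistency, together with the constructions that make arbitrary unlinked or hard cores respond to exclusions between single facts.

Asking for a consistent subset that entails an atom is also the brave semantics of Bienvenu and Rosati [3]. It is known to be tractable for DL-Lite, because supports are small, and NP-hard in data complexity for $\mathcal{EL}_\bot$; see [2]. Proposition 3.1(b) uses the same small-support idea. Unboundedness plays a similar role in the result of Amarilli and Ceylan [1] that unbounded homomorphism-closed queries on probabilistic graphs are #P-hard. That counting problem is hard for some bounded queries too, and its hardness does not imply hardness of choosing a head-cut.

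## 8 Conclusion

For ground disjunctive rules over a fixed $\mathcal{SHOI}$ ontology, recognizing unfounded atoms is in P, coNP-complete, or $\Pi_2^p$-complete, and the case is computable. When entailment is polynomial, the dividing line is whether minimal supports have bounded size. The trichotomy also covers normal rules with exclusion modules.

Two questions remain open. One is the classification for normal rules with no module, where Example 3 and Proposition 5.3 show that boundedness is not the dividing line unless P = NP. The other is the extension to number restrictions, role disjointness and self restrictions, which our filtration lemma does not cover.
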